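# Short proofs of Walrasian convergence under social aspiration learning in Cournot games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give elementary proofs of the two main convergence results of Fatas, Morales and Jaramillo-Gutiérrez (2024), in which firms aspire to the average profit in their market. The Walrasian state is the only stochastically stable state of the "Win-Stay, Lose-Switch" rule. Under the Roth–Erev rule, with propensities that start positive and are truncated at zero, play converges to that state almost surely. The first proof rests on one balance equation, and the second on the fact that deviations from an average sum to zero. Both apply to any symmetric Cournot game with strictly decreasing demand and a finite grid containing a Walrasian (price-taking optimal) quantity. The second result was originally stated only for a linear triopoly.

**Keywords** Cournot competition · Walrasian convergence · Reinforcement learning · Aspiration level · Stochastic stability

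**JEL Classification** C73 · D83 · L13

## 1 Introduction

Cournot firms that learn by comparing profits need not settle at the Nash equilibrium. Vega-Redondo (1997) shows that copying the best performer selects the Walrasian outcome. Oechssler (2002), following Dixon (2000), obtains collusion when firms aspire to the average profit across many markets. Fatas, Morales and Jaramillo-Gutiérrez (2024, FMJ hereafter) let each firm aspire to the average profit in its *own* market. They recover the Walrasian outcome for two learning rules: "Win-Stay, Lose-Switch" (WS-LS, their Proposition 1) and the rule of Roth and Erev (1995) (RE, their Proposition 2).

Each of their proofs relies on a substantial outside theorem. For WS-LS, they construct paths between absorbing states and apply the method of Freidlin and Wentzell (1984). For RE, they verify a dominance property in the linear triopoly of Apesteguia et al. (2007) and invoke the supermartingale analysis of Beggs (2005). That analysis concerns positive reinforcements, whereas relative profits take both signs, so it does not apply without a further argument. We know of no other proofs of the two results.

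In this paper we prove both from first principles, by counting. For WS-LS, the number of non-Walrasian firms must cross each level downwards as often as upwards. For RE, the firms' reinforcements sum to zero, so propensities truncated at zero stay bounded. Walrasian propensities never fall, and they rise by at least a fixed amount whenever a rival deviates alone, which can therefore happen only a bounded number of times.

The proofs assume a symmetric market with strictly decreasing demand, a finite grid containing a quantity that is optimal for price takers at the price it induces, and, for RE, positive initial propensities. They allow nonlinear demand and outputs above the Walrasian level. They thus also give RE convergence in the general case left open in footnote 14 of FMJ.

Several ingredients are known. Morales and Fernández-de-Córdoba (2012) show that a Walrasian firm never earns less than the market average. That a lone deviant earns less than its Walrasian rivals goes back to Schaffer (1989) and Vega-Redondo (1997); see also Alós-Ferrer and Ania (2005). We reprove both facts with the price-taking inequality used in that literature. The balance of flows across a cut is a textbook identity (Kelly 1979, Chap. 1). The comparison of one mistake with two that underlies the WS-LS result is already in FMJ, and advancing one mistake at a time is familiar from Ellison (2000). Our contribution for that rule is to obtain the conclusion directly from the balance identity. We have not seen the zero-sum argument for the RE rule elsewhere.

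Section 2 contains the model and the complete proofs, and Sect. 3 concludes. An appendix, not used in the main text, treats variants of the RE rule that keep all propensities strictly positive.

## 2 Convergence theorems

There are $n\ge2$ firms with a common cost function $c$ and a strictly decreasing inverse demand function $p$. In each period $t=1,2,\dots$, every firm chooses an output from a finite set $S$ with $m\ge 2$ elements. At a profile $(q_1,\dots,q_n)$ with total output $Q$, firm $i$ earns $\pi_i=p(Q)q_i-c(q_i)$.

The set $S$ contains a Walrasian quantity $q^w$, that is, one which maximizes profit at the price $p^w=p(nq^w)$:

$$p^wq^w-c(q^w)\ \ge\ p^wq-c(q)\qquad\text{for all } q\in S. \tag{1}$$

With convex costs, (1) follows from the condition $p(nq^w)=c'(q^w)$ by which FMJ define $q^w$.¹ In the triopoly of Apesteguia et al. (2007) we have $p(Q)=120-Q$, $c=0$ and $q^w=40$, so both sides of (1) are zero.

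Call firm $i$ a *deviant* if $q_i\neq q^w$. Both learning rules respond to the relative profits

$$R_i=\pi_i-\frac{\pi_1+\dots+\pi_n}{n},\qquad\text{which satisfy}\qquad R_1+\dots+R_n=0. \tag{2}$$

**Lemma 1** *(a) If $q_i=q^w$, then $R_i\ge0$. (b) If there is exactly one deviant, its relative profit is negative and that of every other firm is positive.*

**Proof** Let $q_i=q^w$. By (1), $\pi_i-\pi_j\ge(p(Q)-p^w)(q^w-q_j)$ for every $j$. Averaging over $j$ gives

$$R_i\ \ge\ \tfrac1n\,\bigl(p(Q)-p(nq^w)\bigr)\,(nq^w-Q).$$

Since $p$ is strictly decreasing, the right side is nonnegative, and it is positive if $Q\ne nq^w$. This is the case when there is exactly one deviant, whose relative profit is then negative by (2). $\square$

Nothing else about the market is used in the two proofs.

> ¹ A condition such as (1) is implicit in FMJ's reference to a standard market, since the first-order condition alone is not enough. Take $n=2$, $S=\{0,1\}$, $p(Q)=3-Q$ and $c(q)=5q-2q^2$. The first-order condition gives $q=1$, but profits at $(1,0)$ are $(-1,0)$. It is therefore the quantity $0$ that has the properties in Lemma 1 and is selected.

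### 2.1 The WS-LS rule and stochastic stability of the Walrasian state

The WS-LS rule goes back to Thorndike (1911). In the version of FMJ, a firm with $R_i\ge0$ repeats its output. A firm with $R_i<0$ experiments, drawing from a lottery that gives positive probability to each of its other outputs. In addition, each firm makes a mistake with probability $\varepsilon>0$, in which case it ignores the rule and draws from a lottery with full support on $S$. Mistakes and draws are independent across firms and periods, and the lotteries do not depend on $\varepsilon$.

Output profiles then form a finite Markov chain with positive transition probabilities, which has a unique stationary distribution $\mu_\varepsilon$. A state is *stochastically stable* if its probability under $\mu_\varepsilon$ does not vanish as $\varepsilon\to0$.

**Proposition 1** *Under the WS-LS rule, $\mu_\varepsilon(q^w,\dots,q^w)=1-O(\varepsilon)$. Hence the Walrasian state is the only stochastically stable state.*

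**Proof** Let $\varepsilon\le\frac12$. Let $N$ and $N'$ be the numbers of deviants in two consecutive periods of the stationary chain, and put $u_k=\Pr(N=k)$. Since $N$ and $N'$ have the same distribution,

$$\Pr(N\ge k,\ N'<k)=\Pr(N<k,\ N'\ge k). \tag{3}$$

By Lemma 1(a), a firm leaves $q^w$ only by mistake. So the number of deviants rises by at most the number of mistakes. It falls whenever a given deviant moves to $q^w$ and no other firm makes a mistake, and the latter event has probability at least $2^{-n}$. Let $\delta>0$ be a lower bound on the probability that either lottery takes a deviant to $q^w$.

Take $k=1$ in (3). By Lemma 1(b), a lone deviant draws from one of the lotteries whether or not it makes a mistake. The event on the right requires a mistake. Hence

$$2^{-n}\delta\,u_1\ \le\ n\varepsilon .$$

Now take $2\le k\le n$. A given deviant moves to $q^w$ by mistake with probability at least $\varepsilon\delta$. The event on the right requires one mistake if $1\le N<k$, and two if $N=0$. Hence

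$$2^{-n}\delta\,\varepsilon\,u_k\ \le\ n\varepsilon\,(u_1+\dots+u_{k-1})+(n\varepsilon)^2 .$$

Dividing by $\varepsilon$, we obtain by induction that $u_k=O(\varepsilon)$ for $k=1,\dots,n$. $\square$

Note that the proof never identifies the absorbing states or recurrent classes of the process without mistakes. Ties in profits, asymmetric absorbing states and outputs above $q^w$ therefore need no separate treatment.

### 2.2 The RE rule and almost sure convergence to the Walrasian state

In the model of Roth and Erev (1995), firm $i$ holds a propensity $A_{is}(t)$ for each output $s\in S$, with given initial values $A_{is}(1)>0$. In period $t$ it chooses $s$ with probability $A_{is}(t)/\sum_{s'}A_{is'}(t)$, independently of the other firms given the past. One may picture an urn for each firm, with one color for each output.

FMJ add the relative profit $R_i$ to the propensity of the chosen output, so that balls are removed when $R_i<0$. They do not say what happens when too few balls of that color remain. We follow the urn description and remove all that remain. Thus, if firm $i$ chooses $s$ in period $t$,

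$$A_{is}(t+1)=\max\{A_{is}(t)+R_i,\ 0\}, \tag{4}$$

and its other propensities are unchanged. This agrees with their update whenever that update gives a nonnegative number.² By Lemma 1(a), the propensity of $q^w$ never falls, so no urn is ever empty.

> ² Exactly the same play results if one keeps their update without truncation and gives zero weight to negative propensities.

**Proposition 2** *Under the RE rule (4) with positive initial propensities, each firm's probability of choosing $q^w$ converges to 1 almost surely.*

**Proof** Let $L$ be the largest value of $|R_i|$ over all firms and profiles. By (2), the sum of all propensities of all firms changes only through truncation in (4). Each truncation adds at most $L$. Each of the $nm$ propensities is truncated at most once, because an output with propensity zero is never chosen again. So the sum never exceeds

$$M=\sum_{i,s}A_{is}(1)+nmL .$$

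Since Walrasian propensities never fall, every firm always chooses $q^w$ with probability at least $\gamma=\min_jA_{jq^w}(1)/M>0$.

Fix a firm $i$ and a rival $j$. By Lemma 1(b) and the finiteness of $S$, there is $\rho>0$ such that $A_{jq^w}$ rises by at least $\rho$ whenever $i$ is the only deviant. This can happen in at most $M/\rho$ periods.

Let $d_i(t)$ be the probability, given the past, that $i$ deviates in period $t$. The probability, given the past, that it is the only deviant is at least $\gamma^{n-1}d_i(t)$. Summing over $t$ and taking expectations,

$$\gamma^{n-1}\ \mathbb E\sum_{t=1}^\infty d_i(t)\ \le\ \frac M\rho . \tag{5}$$

The series is therefore finite almost surely, and so $d_i(t)\to0$ almost surely. $\square$

Two remarks are in order. First, the limit is reached in finite time. The expectation in (5) is the expected number of deviations by firm $i$, so almost surely the firms deviate only finitely often. Afterwards all relative profits are zero and the propensities are constant. Then $d_i(t)$ is constant too, and hence equal to zero.

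Second, the proof does not need $q^w$ to be dominant in relative profits. FMJ use that property in the linear triopoly and suggest that it holds in general, but it can fail. Take $n=2$, $S=\{0,1,2,3\}$, $c=0$ and $p(Q)=(6-Q)^2$ on $[0,6]$, so that $q^w=3$. Against a rival producing nothing, output 2 yields a relative profit of $16$, while output 3 yields $13.5$. Proposition 2 still applies to this market.

## 3 Conclusions

When firms aspire to the average profit in their market, Walrasian convergence follows from three facts. A Walrasian firm is never below the average, a lone deviant always is, and relative profits sum to zero. Under WS-LS, these facts and stationarity confine the probability of all other states to $O(\varepsilon)$. Under RE with truncation at zero, they keep the urns bounded and make the expected number of deviations finite.

The market enters only through Lemma 1. Both propositions therefore hold in any finite game with an action that has the two properties in that lemma.

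## Appendix A. Variants of the RE rule with strictly positive propensities

Negative reinforcements can also be handled by imposing a positive floor on propensities, or by adding a constant to all reinforcements (see Erev et al. 1999 on reference points in reinforcement models). Both devices alter some updates that FMJ do specify, and the urns are then unbounded. For completeness, we show that convergence in their triopoly survives either change. The argument adapts the supermartingale comparison of growth rates in Beggs (2005), and we claim no new idea for it.

**Proposition 3** *Let $n=3$, $p(Q)=120-Q$, $c=0$ and $40\in S\subset[0,40]$. Replace the zero in (4) by a floor $\eta>0$, and let all initial propensities be at least $\eta$. Then each firm's probability of choosing $40$ converges to 1 almost surely.*

**Proof** Fix firm $i$. If it produces $40-e$ and its rivals jointly produce $80-D$, then

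$$R_i=r-\tfrac13e(D+2e),\qquad\text{where } r=\tfrac13D^2 .$$

Since $S$ is finite, there is $\theta\in(0,1)$ such that $\max\{R_i,0\}\le\theta r$ whenever $e>0$.

Let $x_t$ be the firm's Walrasian propensity, $z_t$ the sum of its other propensities, and $r_t$ the value of $r$ in period $t$. Let $y_t$ start at $z_1$ and rise by $\theta r_t$ whenever the firm deviates, so that $z_t\le y_t$. Write $\Delta x_t=x_{t+1}-x_t$, likewise for $y$, and put

$$\xi_t=\frac{\Delta y_t}{y_t}-\theta\,\frac{\Delta x_t}{x_t}.$$

Given the past and the rivals' current outputs, $\xi_t$ has mean $\theta r_t(z_t/y_t-1)/(x_t+z_t)\le0$. Since $0\le\Delta x_t\le L$,

$$\Bigl(\frac{\Delta x_t}{x_t}\Bigr)^2\le L\Bigl(1+\frac L{x_1}\Bigr)\Bigl(\frac1{x_t}-\frac1{x_{t+1}}\Bigr),$$

and the same holds for $y$. The sums of these squares, and hence $\sum_t\xi_t^2$, are bounded by a constant. The partial sums of $\xi_t$ thus lie below an $L^2$-bounded martingale, so they are almost surely bounded above. As $v-v^2/2\le\log(1+v)\le v$ for $v\ge0$, the sequence $\log y_t-\theta\log x_t$ is also bounded above. That is, $y_t\le Cx_t^\theta$ for all $t$, with $C$ random but almost surely finite.

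A rival's total propensity grows at most linearly, so it deviates in period $t$ with conditional probability at least a positive constant times $1/t$. By the conditional Borel–Cantelli lemma, it almost surely deviates infinitely often. Each time, $x_t+y_t$ rises by at least a fixed positive amount. Hence $x_t+y_t\to\infty$, which forces $x_t\to\infty$ and $z_t/x_t\le Cx_t^{\theta-1}\to0$. $\square$

If instead a constant $K>L$ is added to every reinforcement, the same proof applies with $R_i+K$, $r+K$ and $L+K$ in place of $R_i$, $r$ and $L$.
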